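# A Short Proof of the Convergence Conditions for GMRES and GCR(k) on Singular Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real square matrix, possibly singular and nonsymmetric, and let GMRES be applied in exact arithmetic to $\min_x\|b-Ax\|_2$. The method reaches a least squares solution without breakdown, for every $b$ and every initial guess, exactly when $\mathcal N(A)=\mathcal N(A^{\mathrm T})$. This theorem is due to Brown and Walker. Hayami and Sugihara approached it by splitting the algorithm into two components.

We prove it in a few lines. Under the stated condition, the first linear relation among $Ar_0,A^2r_0,\dots$, where $r_0$ is the initial residual, displays the least squares solution and its residual. The same relation settles the consistent case.

We also give a short, self-contained proof of Hayami and Sugihara's necessary and sufficient conditions for the convergence of GCR($k$).

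**Key words:** Krylov subspace method – GMRES method – GCR($k$) method – singular systems – least squares problems

**Mathematics Subject Classification:** 15A06, 65F10, 65F20

## 1 Introduction

Let $A\in\mathbf R^{n\times n}$ and $b\in\mathbf R^n$. If $A$ is singular, the system $Ax=b$ may have no solution, and one turns to the problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|. \tag{1.1}$$

The GMRES method [11] and the restarted generalized conjugate residual method GCR($k$) [4] can be run on (1.1) unchanged, but they may halt or stall too early.

For GMRES, Brown and Walker [2, Theorem 2.4] proved that this is excluded for all data if and only if $\mathcal N(A)=\mathcal N(A^{\mathrm T})$. Their proof passes through the normal equations and a criterion on the dimensions of images of Krylov subspaces under $A$ and $A^{\mathrm T}$.

Hayami and M. Sugihara [7] decomposed the algorithm along $\mathcal R(A)$ and $\mathcal R(A)^\perp$. Their central result, Theorem 2.6, is the same characterization in these coordinates. Its sufficiency part was later found to be incomplete. Hayami and K. Sugihara [6] completed it using rank estimates for the projected Arnoldi basis, block elimination in the Hessenberg matrix, and a downward induction. The paper [7] also treats consistent systems and GCR($k$), following work on the conjugate residual method [1] and Orthomin($k$) [12].

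In this paper, we prove Theorem 2.6 of [7] directly from one linear relation. We then obtain the other characterizations in [7], namely Theorems 2.8, 3.5, 3.7 and 3.10. The theorems are known, and our contribution lies in the proofs, which use no result from the papers cited.

The argument has forerunners. Reading a solution off a minimal polynomial is classical; see Ipsen and Meyer [8]. The closest argument we know is that of Forsgren and Odland [5, Theorem 3.1(b)] for symmetric inconsistent systems. They obtain a null vector from Lanczos recurrences and rescale it into a least squares residual. A related comparison of null space and range appears in Lim, Liu and Roosta [9, Appendix B]. Our point is that the rescaling needs no symmetry, no recurrence and no separation of consistent from inconsistent systems.

Section 2 deals with GMRES and Section 3 with GCR($k$). Section 4 contains two small examples.

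Arithmetic is exact throughout, and $A\ne0$ as in [7]. We use the following notation.

- $(u,v)$, $\|v\|$: the Euclidean inner product and norm.
- $\langle v_1,\dots,v_j\rangle$: the span of $v_1,\dots,v_j$.
- $\mathcal R(A)$, $\mathcal N(A)$: the range and null space of $A$.
- $P$: the orthogonal projector onto $\mathcal R(A)$.
- $M(A)=(A+A^{\mathrm T})/2$: the symmetric part of $A$.

Recall that $x$ solves (1.1) if and only if $b-Ax\perp\mathcal R(A)$.

## 2 Analysis of GMRES on singular systems

### 2.1 GMRES

Given $x_0$, put $r_0=b-Ax_0$ and

$$\mathcal K_0=\{0\},\qquad \mathcal K_j=\langle r_0,Ar_0,\dots,A^{j-1}r_0\rangle .$$

The GMRES iterate $x_j$ minimizes $\|b-Ax\|$ over $x_0+\mathcal K_j$. As in [2], step $j$ *breaks down* if $\dim A\mathcal K_j<j$, that is, if $Ar_0,\dots,A^jr_0$ are linearly dependent. Otherwise $x_j$ is unique.

This also covers the convention of [7], where the Arnoldi process stops at the first $j$ with $h_{j+1,j}=0$, that is, with $\mathcal K_{j+1}=\mathcal K_j$. In that event step $j+1$ breaks down in the above sense. So if steps $1,\dots,m$ do not break down, the process does not stop before step $m$. If $x_m$ solves (1.1), so does every later iterate, because the search spaces are nested.

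### 2.2 The condition on $A$

Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of $\mathcal R(A)$ and $\mathcal R(A)^\perp$. The results of [7] are phrased in terms of $A_{11}=Q_1^{\mathrm T}AQ_1$ and $A_{12}=Q_1^{\mathrm T}AQ_2$. We have

$$\mathcal N(A)\perp\mathcal R(A)\iff\mathcal N(A)=\mathcal N(A^{\mathrm T})\iff A_{12}=0. \tag{2.1}$$

Indeed, the first condition says that $\mathcal N(A)\subseteq\mathcal R(A)^\perp=\mathcal N(A^{\mathrm T})$. The last says that $AQ_2=0$, which is the opposite inclusion. Either inclusion is an equality, since the two spaces have the same dimension.

### 2.3 The theorem for arbitrary $b$

**Theorem 2.1** ([2, Theorem 2.4], [7, Theorem 2.6]). *GMRES reaches a solution of (1.1) without breakdown for all $b,x_0\in\mathbf R^n$ if and only if the equivalent conditions (2.1) hold. If they hold, at most $\operatorname{rank}A$ steps are needed. If they fail, then for every $x_0$ there is a $b$ for which no iterate solves (1.1).*

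**Proof.** Suppose that $\mathcal N(A)\perp\mathcal R(A)$. Let $m\ge0$ be the largest integer such that $Ar_0,\dots,A^mr_0$ are linearly independent. Then $m\le\operatorname{rank}A$, and steps $1,\dots,m$ do not break down. Since $Ar_0,\dots,A^{m+1}r_0$ are dependent, there are $c_0,\dots,c_m$, not all zero, such that

$$u:=c_0r_0+c_1Ar_0+\dots+c_mA^mr_0\quad\text{satisfies}\quad Au=0. \tag{2.2}$$

Hence $u\perp\mathcal R(A)$. If $c_0$ were zero, $u$ would lie in $\mathcal R(A)$ and be nonzero by independence, which is impossible. So we may scale to $c_0=1$. Then $u$ is the residual of

$$x=x_0-(c_1r_0+\dots+c_mA^{m-1}r_0)\in x_0+\mathcal K_m. \tag{2.3}$$

As $u\perp\mathcal R(A)$, this $x$ minimizes the residual norm over all of $\mathbf R^n$. It is therefore the iterate $x_m$.

Conversely, suppose that some $v\in\mathcal N(A)$ is not orthogonal to $\mathcal R(A)$, and take $b=Ax_0+v$. Then $A\mathcal K_j=\{0\}$ for all $j$. So every iterate has residual $v$, and none solves (1.1). $\square$

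**Remark 1.** The converse is Brown and Walker's argument, and the simplification concerns sufficiency. In outline, they first derive from the normal equations the criterion $\dim A^{\mathrm T}\mathcal K_{m+1}=\dim A\mathcal K_m=m$ for success at step $m$. This needs the identity $\dim A^{\mathrm T}A\mathcal K_m=\dim A\mathcal K_m$. They then use the hypothesis to replace $A^{\mathrm T}$ by $A$, and find an $m$ that meets the criterion.

Their proof is already much shorter than that of [6, 7]. Ours dispenses with the criterion and its dimension comparisons, and it writes the iterate down. It also avoids the route through generalized inverses, which rests on the facts that under (2.1) the pseudo-inverse equals the Drazin inverse and that the latter is a polynomial in $A$ (see [3, Section 2]).

**Remark 2.** Under (2.1), step $m+1$ does break down, and the two types of breakdown in [2] can be read off from $u$. Note that $\mathcal K_{m+1}=\langle u\rangle+A\mathcal K_m$. If $b\in\mathcal R(A)$, then $u=0$ and $\dim\mathcal K_{m+1}=m$. Otherwise $u\neq0$ and $\dim\mathcal K_{m+1}=m+1>\dim A\mathcal K_{m+1}$.

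### 2.4 The theorem for $b\in\mathcal R(A)$

**Theorem 2.2** ([7, Theorem 2.8]; sufficiency in [2]). *GMRES reaches a solution of $Ax=b$ without breakdown for all $b\in\mathcal R(A)$ and $x_0\in\mathbf R^n$ if and only if $\mathcal R(A)\cap\mathcal N(A)=\{0\}$. In that case at most $\operatorname{rank}A$ steps are needed.*

**Proof.** Suppose that the intersection is trivial, and choose $m$ and $u$ as in (2.2). Now $r_0\in\mathcal R(A)$, so $u\in\mathcal R(A)\cap\mathcal N(A)=\{0\}$. Independence forces $c_0\ne0$. After scaling to $c_0=1$, the point (2.3) has residual zero and is the iterate $x_m$.

Conversely, if $0\ne v\in\mathcal R(A)\cap\mathcal N(A)$, then $b=Ax_0+v$ lies in $\mathcal R(A)$ and every iterate has residual $v$. $\square$

**Remark.** In this theorem $x_m$ lies in $x_0+\mathcal R(A)$. It is the only solution there, since two such solutions differ by an element of $\mathcal R(A)\cap\mathcal N(A)$. If (2.1) holds and $b,x_0\in\mathcal R(A)$, then $x_m\perp\mathcal N(A)$, so $x_m$ is the solution of minimum norm.

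## 3 Analysis of GCR(k) on singular systems

### 3.1 GCR(k)

Fix $k\in\{0,1,2,\dots\}\cup\{\infty\}$. Starting from $x_0$ and $r_0=b-Ax_0$, a cycle of GCR($k$) computes, for $i=0,\dots,k$,

$$p_i=r_i-\sum_{j<i}\frac{(Ar_i,Ap_j)}{(Ap_j,Ap_j)}\,p_j,\qquad \alpha_i=\frac{(r_i,Ap_i)}{(Ap_i,Ap_i)},$$

$$x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iAp_i .$$

For finite $k$, the next cycle starts from $x_{k+1}$. The method stops when an iterate solves (1.1). It *breaks down* if $Ap_i=0$ before this happens. As in [7], convergence to a least squares solution means that $Pr_i$ reaches or tends to $0$.

The following observation goes back to Eisenstat, Elman and Schultz [4]. Its proof does not need $A$ to be nonsingular.

**Lemma 3.1.** *Suppose that GCR($k$) attempts step $i$ of a cycle.*

1. *If $(r_i,Ar_i)=0$, then the step breaks down or $x_{i+1}=x_i$.*
2. *If $(r_i,Ar_i)\ne0$, then the step does not break down, and*

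$$\|r_{i+1}\|^2\le\|r_i\|^2-\frac{(r_i,Ar_i)^2}{\|Ar_i\|^2}. \tag{3.1}$$

**Proof.** By induction, $Ap_0,\dots,Ap_{i-1},r_i$ are mutually orthogonal. Indeed, given this, $Ap_i$ is $Ar_i$ minus its orthogonal projection onto $\langle Ap_0,\dots,Ap_{i-1}\rangle$, and $r_{i+1}$ is $r_i$ minus its orthogonal projection onto $\langle Ap_i\rangle$. Consequently,

$$(r_i,Ap_i)=(r_i,Ar_i),\qquad\|Ap_i\|\le\|Ar_i\|.$$

When $Ap_i\ne0$, we also have $\|r_{i+1}\|^2=\|r_i\|^2-(r_i,Ap_i)^2/\|Ap_i\|^2$. Both assertions follow. $\square$

### 3.2 The theorem for arbitrary $b$

We call $M(A)$ *definite in* $\mathcal R(A)$ if $(v,M(A)v)=(v,Av)$ is positive for all nonzero $v\in\mathcal R(A)$, or negative for all of them. Substituting $v=Q_1y$ shows that this is the same as definiteness of $M(A_{11})$.

**Theorem 3.2** ([7, Theorems 3.5 and 3.7]). *For each $k$, the following are equivalent.*

- **(C1)** *GCR($k$) converges to a least squares solution without breakdown for all $b,x_0\in\mathbf R^n$.*
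- **(C2)** *$A_{12}=0$ and $M(A_{11})$ is definite.*
- **(C3)** *$\mathcal N(A)=\mathcal N(A^{\mathrm T})$, $M(A)$ is semidefinite, and $\operatorname{rank}M(A)=\operatorname{rank}A$.*
- **(C4)** *$\mathcal N(A)=\mathcal N(A^{\mathrm T})$ and $M(A)$ is definite in $\mathcal R(A)$.*

**Proof.** (C4 ⇒ C1): Let $\mu=\min|(v,Av)|$ and $L=\max\|Av\|$, both taken over the unit vectors of $\mathcal R(A)$. Then $0<\mu\le L$. Write $r_i=s_i+w$, where $s_i=Pr_i$ and $w=b-Pb$. Since $w\perp\mathcal R(A)$ and $Aw=0$,

$$Ar_i=As_i,\qquad(r_i,Ar_i)=(s_i,As_i).$$

While $s_i\ne0$, Lemma 3.1 therefore excludes breakdown. Subtracting $\|w\|^2$ from both sides of (3.1) gives

$$\|s_{i+1}\|^2\le(1-\mu^2/L^2)\,\|s_i\|^2. \tag{3.2}$$

A restart does not change the residual, so (C1) follows.

(C1 ⇒ C4): Let $(v,Av)=0$ and take $b=Ax_0+v$. By Lemma 3.1 the iterate never moves, so (C1) forces $x_0$ to solve (1.1). Thus

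$$(v,Av)=0\ \Longrightarrow\ v\perp\mathcal R(A). \tag{3.3}$$

Applied to $v\in\mathcal N(A)$, this gives (2.1). Applied to $v\in\mathcal R(A)$, it shows that $(v,Av)$ vanishes on $\mathcal R(A)$ only at $v=0$. Such a form is definite. Otherwise it would have opposite signs at two vectors, necessarily independent, and would vanish at a nonzero point of the segment joining them.

(C2 ⇔ C4): This is (2.1) together with the observation preceding the theorem.

(C3 ⇔ C4): Under (2.1), the symmetric matrix $M(A)$ vanishes on $\mathcal R(A)^\perp$, so it maps $\mathcal R(A)$ into itself. Its eigenvalues are the $\operatorname{rank}A$ eigenvalues of this restriction, together with zeros. Hence the restriction is definite exactly when $M(A)$ is semidefinite and has the same rank as $A$. $\square$

**Remark.** Starting from a residual with $(v,Av)=0$ is the device used in [7], after [1]. There, the cases "$M(A_{11})$ is not definite" and "$A_{12}\neq0$" each require a construction and a computation of the first steps. The implication (3.3) covers both.

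### 3.3 The theorem for $b\in\mathcal R(A)$

**Theorem 3.3** ([7, Theorem 3.10]). *For each $k$, GCR($k$) converges to a solution without breakdown for all $b\in\mathcal R(A)$ and $x_0\in\mathbf R^n$ if and only if $M(A)$ is definite in $\mathcal R(A)$.*

**Proof.** The derivation of (3.2) used (2.1) only to obtain $Aw=0$, and now $w=0$. Conversely, for $v\in\mathcal R(A)$ the vector $b=Ax_0+v$ lies in $\mathcal R(A)$. So (3.3) holds for all such $v$, and definiteness follows as before. $\square$

**Remark 1.** For $k=\infty$, the method stops within $\operatorname{rank}A$ steps under the conditions of either theorem. This is because the vectors $Ap_i$ are nonzero, mutually orthogonal and contained in $\mathcal R(A)$.

**Remark 2.** The same conditions are sufficient for restarted GMRES($k$) with $k\ge1$, for arbitrary and for consistent $b$ respectively [7, Theorems 2.12 and 2.14]. Definiteness in $\mathcal R(A)$ implies $\mathcal R(A)\cap\mathcal N(A)=\{0\}$, so Theorems 2.1 and 2.2 exclude premature breakdown. A cycle does at least as well as a line search along its initial residual. Hence (3.1) and (3.2) hold from one cycle to the next.

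## 4 Examples

### 4.1 A periodic difference operator

Take $x_0=0$ and

$$A=\begin{bmatrix}-1&0&1\\1&-1&0\\0&1&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

Both $\mathcal N(A)$ and $\mathcal N(A^{\mathrm T})$ are spanned by $(1,1,1)^{\mathrm T}$, and $b\notin\mathcal R(A)$. The vectors $Ar_0=(-1,1,0)^{\mathrm T}$ and $A^2r_0=(1,-2,1)^{\mathrm T}$ are independent, while $Ar_0+A^2r_0+\frac13A^3r_0=0$. So $m=2=\operatorname{rank}A$, and (2.2) and (2.3) give

$$u=\tfrac13(1,1,1)^{\mathrm T},\qquad x_2=-r_0-\tfrac13Ar_0=-\tfrac13(2,1,0)^{\mathrm T}.$$

### 4.2 An oblique projector

Take $x_0=0$ and

$$A=\begin{bmatrix}1&1\\0&0\end{bmatrix}.$$

Here $\mathcal R(A)\cap\mathcal N(A)=\{0\}$, but (2.1) fails. For $b=(1,-1)^{\mathrm T}$, every GMRES iterate has residual $b$, and none solves (1.1).

For $b=(1,0)^{\mathrm T}$, GMRES returns the solution $(1,0)^{\mathrm T}$, whereas the solution of minimum norm is $(\frac12,\frac12)^{\mathrm T}$. So (2.1) cannot be dropped from the last assertion of the remark in Section 2.4. The limit in [7, Theorem 2.9] is in general the group inverse solution rather than the pseudo-inverse solution; compare [10, Theorem 2.2].

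## 5 Concluding remark

Both characterizations come from asking which initial residuals stall the method. GMRES makes no progress when $Ar_0=0$, and GCR($k$) makes none when $(r_0,Ar_0)=0$. In exact arithmetic, each method succeeds for all data exactly when all of its stalling residuals are already least squares residuals. Sufficiency follows from the relation (2.2) for GMRES and from the inequality (3.1) for GCR($k$).
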